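\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\operatorname{Pr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ns}{\mathbb{NS}}
\newcommand{\as}{\mathbb{AS}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{claim}{Claim}
\newtheorem*{defn}{Definition}
\newtheorem*{rmk}{Remark}

\title{The Correct Constant for the Average Sensitivity of an Intersection of Half Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

The average sensitivity of a Boolean function $f:\{\pm1\}^n\to\{0,1\}$ is
$$
\as(f):=\sum_{i=1}^n\pr\left(f(x)\neq f(x^i)\right),
$$
where $x$ is uniform and $x^i$ differs from $x$ only in coordinate $i$. This quantity controls the Fourier tail of $f$, and through it the running time of several learning algorithms. One would therefore like to know its largest value on natural classes of functions.

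Among halfspaces the maximum is attained by majority (\cite{gl}). For polynomial threshold functions of degree $d$, a bound of $8d\sqrt n$ was recently given in \cite{openai}. For intersections of $k$ halfspaces the question was first studied in Gaussian space, where Nazarov bounded the surface area by $\sqrt{2\log k}+2$ (see \cite{kos}; all logarithms are natural). On the cube, Harsha, Klivans and Meka (\cite{hkm}) bounded the noise sensitivity when the halfspaces are regular. Kane (\cite{kane}) then proved that $\as(f)=O(\sqrt{n\log k})$ in general, and that this order is correct. His method was developed into a Littlewood--Offord theorem for polytopes in \cite{ost}, and the resulting bounds were extended to thresholds of halfspaces in \cite{qyzz}.

When the constants are tracked, Kane's argument gives $(2+o(1))\sqrt{2n\log k}$, and we know of no better bound in the literature. In this paper we improve it by a factor of $e$, with no assumption on the weights and for every subexponential $k$ tending to infinity:

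\begin{thm}\label{mainThm}
Suppose that $k\to\infty$ and $\log k=o(n)$. Then, uniformly over indicator functions $f$ of intersections of $k$ halfspaces in $n$ variables,
$$
\as(f)\leq\left(\frac2e+o(1)\right)\sqrt{2n\log k}.
$$
\end{thm}

Neither hypothesis can be dropped, as is shown by the middle layer of the cube ($k=2$) and by parity ($k=2^{n-1}$). The constant is optimal throughout the range, so the maximum is determined asymptotically:

\begin{thm}\label{lowerThm}
If $k\to\infty$ and $\log k=o(n)$, then some intersection of $k$ halfspaces in $n$ variables has
$$
\as(f)\geq\left(\frac2e-o(1)\right)\sqrt{2n\log k}.
$$
\end{thm}

The argument of \cite{kane} uses only the following property of halfspaces.

\begin{defn}
A function on $\{\pm1\}^n$ is \emph{unate} if it becomes nondecreasing after some of its variables are negated.
\end{defn}

That property is not enough to prove Theorem \ref{mainThm}:

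\begin{prop}\label{unateProp}
If $k\to\infty$ and $\log k=o(n)$, the largest average sensitivity of an intersection of $k$ unate functions is $(2+o(1))\sqrt{2n\log k}$.
\end{prop}

We use instead the convexity of a maximum of affine functions. Theorem \ref{mainThm} is derived from the following anticoncentration bound. Here and throughout, $t:=\sqrt{2\log k}$.

\begin{prop}\label{mainProp}
Fix $C,\eta>0$, and suppose that $k\to\infty$ and $M/t^2\to\infty$, with $n$ arbitrary. Let $G(x)=\max_j(w_j\cdot x-\theta_j)$ be a maximum of at most $k$ affine functions on $\{\pm1\}^n$, each satisfying
$$
\sum_i\min(w_{ji}^2,1/M)\geq1\qquad\text{and}\qquad\sum_i\min(w_{ji}^2,1/t^2)\leq C.
$$
Then $\pr(0\leq G\leq\eta/t)\leq\eta/e+o(1)$.
\end{prop}

The invariance principle of \cite{hkm} does not apply here. Each affine function may have on the order of $\log k$ arbitrarily large weights, located in different places for different $j$, and $\log k$ may be nearly as large as $n$. We show instead that after a random restriction a bounded number of directions can be made Gaussian. The constant $1/e$ then arises from an entropy computation, as the maximum of $\mu\log(1/\mu)$.

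The same Proposition gives the correct constant for noise sensitivity.

\begin{defn}
The \emph{noise sensitivity} $\ns_\epsilon(f)$ is $\pr(f(x)\neq f(x'))$, where $x$ is uniform and $x'$ results from negating each coordinate of $x$ independently with probability $\epsilon$.
\end{defn}

\begin{cor}\label{nsCor}
If $k\to\infty$ and $\epsilon\log k\to0$, then the supremum of $\ns_\epsilon(f)$ over intersections of $k$ halfspaces, in any number of variables, is
$$
\left(\frac{4}{e\sqrt\pi}+o(1)\right)\sqrt{\epsilon\log k}.
$$
\end{cor}

\begin{rmk}
The bound $O(\sqrt{\epsilon\log k})$ is from \cite{kane}, and the bound $O(\sqrt\epsilon)$ for one halfspace is from \cite{peres}. Our proofs use compactness and give no explicit rate for the $o(1)$ terms.
\end{rmk}

\section{Proofs of the Average Sensitivity Bounds}\label{asSec}

Kane's proof compares the number of boundary edges with the correlation between $x$ and the sign pattern of a halfspace that $x$ violates. We apply this comparison only in a thin layer outside the polytope, which reduces the problem to estimating the measure of that layer.

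We write $|\cdot|$ for the Euclidean norm, $z_\pm=\max(\pm z,0)$, and $[z]_\rho$ for the point of $[-\rho,\rho]$ closest to $z$. The last operation is applied to vectors coordinatewise. Let $G$ be a maximum of at most $k$ affine functions, $k\geq2$, and let $w(x)$ be the weight vector of the first one attaining the maximum at $x$. Then
\begin{equation}\label{convexEqn}
G(x')\geq G(x)+w(x)\cdot(x'-x),
\end{equation}
and consequently
\begin{equation}\label{monoEqn}
2x_iw_i(x)\geq G(x)-G(x^i)\geq2x_iw_i(x^i).
\end{equation}
In particular, $w_i(x)$ is nondecreasing in $x_i$.

If $Z_1,\ldots,Z_k$ satisfy $\pr(\pm Z_j>z)\leq e^{-z^2/2}$ for $z>0$, as linear forms of norm at most one do, then a union bound gives
\begin{equation}\label{maxEqn}
\E(\max_jZ_j-t)_+\leq1/t\qquad\text{and}\qquad\E\max_jZ_j^4=O(t^4).
\end{equation}

\begin{lem}\label{layerLem}
Let $s>0$ and $\psi(z)=\min(1,z_+/s)$. Then
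$$
\as(\one_{G\leq0})\leq2\sqrt n\left(t\pr(0<G<s)+1/t\right)+2\sum_i\E\left(\psi(G(x))-\psi(G(x^i))\right)_+.
$$
\end{lem}
\begin{proof}
Let $\chi(z)=\one_{z>0}-\psi(z)$, which lies in $[0,1]$ and vanishes off $(0,s)$. Let $V_i(x)=\chi(G(x))\sgn w_i(x)$. If $G(x)\geq G(x^i)$, then
$$
x_i\left(V_i(x)-V_i(x^i)\right)\geq\chi(G(x))-\chi(G(x^i)).
$$
Indeed, when $G(x)=G(x^i)$ this is the monotonicity of $w_i$, and otherwise $x_i\sgn w_i(x)=1$ by Equation \eqref{monoEqn}. Summing over the edges of the cube and dividing by $2^n$ gives
$$
\E[V(x)\cdot x]\geq\tfrac12\as(\one_{G\leq0})-\sum_i\E\left(\psi(G(x))-\psi(G(x^i))\right)_+.
$$
The vector $\sgn w(x)$ takes at most $k$ values, each of norm at most $\sqrt n$. By Equation \eqref{maxEqn}, the left side is therefore at most $\sqrt n(t\pr(0<G<s)+1/t)$.
\end{proof}

The halfspaces not covered by Proposition \ref{mainProp} are handled by a variant of the Littlewood--Offord theorem of \cite{ost}. Its proof is a discrete form of the integration by parts used in \cite[Theorem 1]{ck}.

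\begin{lem}\label{loLem}
If $\sum_i\min(w_{ji}^2,s^2)\geq Ds^2$ for every $j$, then $\pr(0<G\leq s)\leq10t/\sqrt D$.
\end{lem}
\begin{proof}
We may take $s=1$. Multiplying an affine function by a factor in $(0,1)$ can only enlarge $L=\{0<G\leq1\}$, so we may assume equality in the hypothesis. Then $c(x)=[w(x)]_1$ has norm $\sqrt D$. Let $\psi(z)=\min(1,z_+/2)$ and $V=\psi(G)c$. If $G(x)\leq G(x^i)$, the monotonicity of $c_i$ and Equation \eqref{monoEqn} give
$$
x_i\left(V_i(x)-V_i(x^i)\right)\geq-x_ic_i(x^i)\left(\psi(G(x^i))-\psi(G(x))\right)\geq0.
$$
If $x\in L$ and $x_ic_i(x)<0$, then $G(x^i)\geq G(x)+2|c_i(x)|$ and $-x_ic_i(x^i)\geq|c_i(x)|$, so the middle expression is at least $c_i(x)^2/2$. Summing over edges,
$$
\E[V\cdot x]\geq\frac12\E\Big[\one_L\sum_{i:\,x_ic_i<0}c_i^2\Big]=\frac14\E\Big[\one_L\Big(D-\sum_ic_i|c_i|x_i\Big)\Big].
$$
By Equation \eqref{maxEqn}, both $\E(c\cdot x)_+$ and $\E(\sum_ic_i|c_i|x_i)_+$ are at most $2t\sqrt D$, and the Lemma follows.
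\end{proof}

We now prove Theorem \ref{mainThm}, postponing Proposition \ref{mainProp} to Section \ref{antiSec}.

\begin{proof}[Proof of Theorem \ref{mainThm}]
Since $t=o(\sqrt n)$, we can choose $M$ with $t^2=o(M)$ and $M=o(t\sqrt n)$. Perturb the halfspaces, without changing $f$, so that no weight is zero. As $M<n$, each halfspace $w_j\cdot x\leq\theta_j$ can be scaled so that
\begin{equation}\label{normEqn}
\sum_i\min(w_{ji}^2,1/M)=1.
\end{equation}
Call a weight \emph{heavy} if its absolute value exceeds $M^{-1/2}$. Each halfspace has at most $M$ heavy weights, and deleting them leaves a vector of norm at most one.

Let $G$ be the maximum of $w_j\cdot x-\theta_j$ over any nonempty subfamily, and let $v(x)$ be $w(x)$ with its heavy weights deleted. Fix $\eta>0$ and put $s=\eta/t$ and $L=\{0<G<s+2M^{-1/2}\}$. If $w_i(x)$ is not heavy, Equation \eqref{monoEqn} gives
$$
\left(\psi(G(x))-\psi(G(x^i))\right)_+\leq\one_L(x)\,(|v_i|+v_ix_i)/s.
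$$
The sum in Lemma \ref{layerLem} is thus at most $M+(\sqrt n\pr(L)+2t)/s$, and so
\begin{equation}\label{reductionEqn}
\as(\one_{G\leq0})\leq2t\sqrt n\left((1+1/\eta)\pr(L)+o(1)\right).
\end{equation}

Fix $C$, and split the halfspaces into two families according to whether or not $\sum_i\min(w_{ji}^2,1/t^2)\leq C$. For the first family, Proposition \ref{mainProp} gives $\pr(L)\leq\eta/e+o(1)$, because $M^{-1/2}=o(1/t)$. For the second we use Equation \eqref{reductionEqn} with $1$ in place of $\eta$. Lemma \ref{loLem}, with $s=2/t$ and $D=Ct^2/4$, then gives $\pr(L)\leq20/\sqrt C$. Average sensitivity is subadditive under intersection, so
$$
\as(f)\leq2t\sqrt n\left(\frac{1+\eta}{e}+\frac{40}{\sqrt C}+o(1)\right).
$$
Letting $\eta\to0$ and $C\to\infty$ proves the Theorem.
\end{proof}

Both lower bounds use independent uniform vectors $\sigma_1,\ldots,\sigma_k\in\{\pm1\}^n$. The first is the construction of \cite{kane} with its threshold tuned. Let $S$ be a sum of $n$ random signs. Since $t\to\infty$ and $t=o(\sqrt n)$, Stirling's formula gives $\pr(S>\lambda t\sqrt n)=k^{-\lambda^2+o(1)}$ for each fixed $\lambda>0$. Also, $\pr(S=z+2)/\pr(S=z)=(n-z)/(n+z+2)$ for attainable $z$, so
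\begin{equation}\label{atomEqn}
\pr(S=z)=o(\pr(S>z))\quad\text{uniformly for }|z|\leq2t\sqrt n.
\end{equation}

\begin{proof}[Proof of Theorem \ref{lowerThm}]
By these two estimates, there is a $\theta=(1+o(1))t\sqrt n$ with $p:=\pr(S>\theta)=(1+o(1))/k$. Let $f$ indicate the intersection of the halfspaces $\sigma_j\cdot x\leq\theta$. For a fixed edge let $q=\pr(\sigma_1\cdot x\leq\theta<\sigma_1\cdot x^i)$. Then $nq=\E[S\one_{S>\theta}]\geq\theta p$, and therefore
$$
\E[\as(f)]=2n\left((1-p)^k-(1-p-q)^k\right)\geq2n(1-p)^k\left(1-e^{-kp\theta/n}\right)=(2/e+o(1))\,t\sqrt n.
$$
\end{proof}

\begin{proof}[Proof of Proposition \ref{unateProp}]
Taking complements, we consider a union $f$ of unate functions $f_1,\ldots,f_k$. It is shown in \cite[proof of Proposition 3]{kane} that $\as(f)\leq2\E[f(x)\,\sigma(x)\cdot x]$, where $\sigma(x)\in\{\pm1\}^n$ is the orientation of the first $f_j$ with $f_j(x)=1$. By Equation \eqref{maxEqn}, this is at most $2\sqrt n(t+1/t)$.

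For the lower bound, let $f_j(x)=1$ when $\sigma_j\cdot x\geq\sigma_l\cdot x+4$ for all $l\neq j$. This function is unate with orientation $\sigma_j$. The supports of the $f_j$ are disjoint and no edge joins two of them, so
$$
\as(f)=\sum_j\as(f_j)=2\sum_j\E[f_j(x)\,\sigma_j\cdot x].
$$
For fixed $x$, the $\sigma_j\cdot x$ are independent copies of $S$. With probability $1-o(1)$ the two largest are $(1+o(1))t\sqrt n$. Conditioning on all but the largest and using Equation \eqref{atomEqn}, we see that they differ by at least $4$ with probability $1-o(1)$. As $\E(\max_j\sigma_j\cdot x)_-\leq\sqrt n$, we obtain $\E[\as(f)]\geq(2-o(1))t\sqrt n$.
\end{proof}

\section{Proof of the Anticoncentration Bound}\label{antiSec}

Let $\gamma$ be standard Gaussian measure. For a closed convex set $K\subseteq\R^d$ with nonempty interior, let $\sigma$ be surface measure on $\partial K$ multiplied by the density of $\gamma$. Let $\nu(x)$ be the outer unit normal, which is unique almost everywhere, and let $h(x)=\nu(x)\cdot x$. The following is proved in Section \ref{gaussSec}.

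\begin{lem}\label{gaussLem}
Let $\Gamma(b)=\sup_{d,K}\int(1-h/(2b))_+\,d\sigma$. Then $\limsup_{b\to\infty}\Gamma(b)/b\leq1/(2e)$.
\end{lem}

To use this, we restrict $G$ to a random cube of slowly growing dimension. Lemma \ref{binLem} shows that the truncated weight vector has inner product with the current point at most about $b$ times its norm. Lemma \ref{netLem} shows that it lies near a subspace of bounded dimension. Lemma \ref{swapLem} shows that projecting to this subspace does not noticeably increase the inner product on average. Lemma \ref{limitLem} then makes the subspace Gaussian.

We use the following standard facts from \cite{blm}. In the first two, $Z$ is a function of independent variables.
\begin{itemize}
\item (Efron--Stein) $\var Z\leq\sum_i\E(Z-Z_i)^2$ whenever each $Z_i$ does not depend on the $i^{th}$ variable.
\item (McDiarmid) If the $i^{th}$ variable can change $Z$ by at most $2a_i$, then $\pr(Z-\E Z>z|a|)\leq e^{-z^2/2}$.
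\item (Poincar\'e) A $B$-Lipschitz function of a standard Gaussian vector has variance at most $B^2$.
\item (Sudakov) The maximum of $r$ centered jointly Gaussian variables at mutual $L^2$ distance at least $\delta$ has mean at least $c_1\delta\sqrt{\log r}$, where $c_1>0$ is absolute.
\end{itemize}

Consider a sequence of instances of Proposition \ref{mainProp} along which $\pr(0\leq G\leq\eta/t)$ converges. It suffices to bound the limit, so we may pass to subsequences. Fix $b>2\eta+2$ and let $\epsilon=b^2/t^2$. Implied constants may depend on $b$, $C$ and $\eta$. For $0<\rho\leq1/b$ define
$$
\tau(\rho)^2=\sum_i\min(w_i(x)^2,\epsilon\rho^2)\leq C.
$$
The functions $\rho\mapsto\E\tau(\rho)^2$ are nondecreasing, so by Helly's selection theorem we may assume that they converge pointwise. Let $N$ be an integer tending to infinity, and put $\omega=N^{-1/10}$. If $N$ grows slowly enough, then $\epsilon\omega^2\geq1/M$, and both $\E\tau(\omega)^2$ and $\E\tau(1/N)^2$ tend to the infimum of the limit function. Hence $\tau(\omega)\geq1$ and
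\begin{equation}\label{gapEqn}
\E[\tau(\omega)^2-\tau(1/N)^2]\to0,\qquad\lim_{\rho\to0}\lim\E[\tau(\rho)^2-\tau(1/N)^2]=0.
\end{equation}

Assign the $n$ coordinates independently to $N$ bins, with probability $\epsilon/N$ for each bin and probability $1-\epsilon$ for no bin. Pick a uniform $x^0\in\{\pm1\}^n$. We call these choices the \emph{environment}. For a uniform $y\in\{\pm1\}^N$, obtain $x$ from $x^0$ by multiplying the coordinates in bin $a$ by $y_a$. Then $x$ is uniform and independent of the bins. Define
$$
F(y)=\epsilon^{-1/2}G(x),\qquad W_a(y)=\epsilon^{-1/2}\sum_{i\in\text{bin }a}w_i(x)x_i^0,\qquad c(y)=[W(y)]_\omega.
$$
In each environment, $F$ and $W$ satisfy Equations \eqref{convexEqn} and \eqref{monoEqn}. Expectations are over both $y$ and the environment.

\begin{lem}\label{binLem}
The following hold.
\begin{enumerate}
\item[(a)] $\E|c|^4=O(1)$, $\E|[W]_1|^2=O(1)$, and $\E\big||c|-\tau(\omega)\big|\to0$.
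\item[(b)] For $\omega\leq\rho\leq1/b$, $\E\left([W]_\rho\cdot y-b\tau(\rho)\right)_+\leq2\sqrt C+o(1)$.
\item[(c)] $\lim_{\rho\to0}\limsup\E|[W]_\rho-c|^2=0$ and $\lim_{\Lambda\to\infty}\limsup\E|[W]_{\Lambda/\sqrt N}-c|^2=0$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\xi_i=\epsilon^{-1/2}w_i(x)x_i$. Then $X_a:=y_aW_a$ is the sum of the $\xi_i$ in bin $a$, and $\tau(\rho)^2=\epsilon\sum_i[\xi_i]_\rho^2$.

We begin with (b). Here $[W]_\rho\cdot y=\sum_a[X_a]_\rho$. Removing coordinate $i$ from its bin changes this sum by at most $2|[\xi_i]_\rho|$, and $i$ has a bin with probability $\epsilon$. By Efron--Stein, the variance given $x$ is at most $4C$.

For the mean given $x$, first replace $w(x)$ by a fixed $w_j$. The mean is then an odd function of $x$, and negating $x_i$ changes it by at most $2\epsilon|[\xi_i]_\rho|$. By McDiarmid's inequality, its ratio to $\sqrt\epsilon\,\tau(\rho)$ has the tails required in Equation \eqref{maxEqn}. Maximizing over $j$ and using $\sqrt\epsilon\,t=b$ proves (b).

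Next, write $X_a=S_a+T_a$, where $T_a$ collects the terms with $|\xi_i|>2/N$. Let $\omega\leq\rho\leq1/b$. A bin contains a term with $|\xi_i|>\rho$ with probability at most $(\epsilon/N)\#\{i:|\xi_i|>\rho\}$. Outside this event we use the second moment of the sum of the remaining terms. This gives
\begin{equation}\label{secondEqn}
\E\Big[\sum_a[X_a]_\rho^2\,\Big|\,x\Big]\leq\tau(\rho)^2+Z^2/N,\qquad Z=\epsilon\sum_{|\xi_i|\leq\rho}\xi_i.
\end{equation}
Now $Z$ is the value of one of $k$ fixed linear forms of norm at most $\sqrt{\epsilon C}$, so $\E Z^4=O(1)$ by Equation \eqref{maxEqn}. The same holds if the sum defining $Z$ is restricted to $|\xi_i|>2/N$ or to $|\xi_i|\leq2/N$. Thus the same computation for $T$ gives
\begin{equation}\label{largeEqn}
\E\sum_a[T_a]_\rho^2\leq\E\,\epsilon\!\!\sum_{|\xi_i|>2/N}\!\![\xi_i]_\rho^2+O(1/N)\leq\tfrac43\E[\tau(\rho)^2-\tau(1/N)^2]+O(1/N).
\end{equation}
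Given $x$, $S_a$ is a sum of independent terms of size at most $2/N$, with variance at most $C/N$. Its conditional mean has $L^4$ norm $O(1/N)$. Hence $\E S_a^4=O(N^{-2})$. For $\rho'\leq\rho$ we have $|[X_a]_{\rho'}-S_a|\leq2|[T_a]_\rho|+S_a^2/\rho'$, and so
$$
\E|[X]_{\rho'}-S|^2=O\left(\E[\tau(\rho)^2-\tau(1/N)^2]+\frac1{N\rho'^2}\right).
$$
We apply this with $(\rho',\rho)$ equal to $(\omega,\omega)$, to $(\rho,\rho)$ and to $(\Lambda/\sqrt N,\omega)$. By Equation \eqref{gapEqn}, the first choice gives $\E|[X]_\omega-S|^2\to0$, and the other two then give (c).

For (a), note that $\E[|S|^2\mid x]\geq(1-\epsilon/N)\,\epsilon\sum_{|\xi_i|\leq2/N}\xi_i^2$. With Equations \eqref{gapEqn} and \eqref{largeEqn}, this gives $\E|c|^2\geq\E\tau(\omega)^2-o(1)$. Combined with Equation \eqref{secondEqn}, it shows that $\E[|c|^2\mid x]-\tau(\omega)^2$ tends to zero in $L^1$ and is bounded in $L^2$. Efron--Stein gives $\var(|c|^2\mid x)\leq16\omega^2C$, which proves both statements about $c$. Finally, $|[W]_1|\leq b|[W]_{1/b}|$, and Equation \eqref{secondEqn} applies.
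\end{proof}

The next Lemma is in the spirit of the sparsification of Gaussian suprema in \cite{dnos}. The large weights are dealt with by the usual kernel and petals argument for sunflowers.

\begin{lem}\label{netLem}
For each $\delta>0$ there are constants $D,\Lambda$ with the following property, far enough along the sequence. Each environment determines at most $D$ vectors with entries bounded by $\Lambda/\sqrt N$, so that
$$
\pr\left(|F(y)|\leq1\text{ and }c(y)\text{ is not within }\delta\text{ of one of these vectors}\right)\leq\delta.
$$
\end{lem}
\begin{proof}
Let $c_0=c_1/8$. We first prove a statement about a single cube.

\begin{claim}
Given $\delta,B,m$, there is a $D$ for which the following holds. Let $A\subseteq\{\pm1\}^N$. Suppose that each $y\in A$ has a set $H(y)$ of at most $m$ coordinates and vectors $c(y),u(y)$ with
$$
|c(y)|\leq B,\qquad|c(y)|_\infty\leq1/D,\qquad|u(y)-c(y)|\leq c_0\delta.
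$$
Suppose also that $u(y)\cdot y'\leq B$ whenever $y'\in A$ agrees with $y$ on $H(y)$. Then at most $D$ balls of radius $\delta$, centered at values of $c$, contain $c(y)$ for all $y\in A$ outside a set of measure at most $\delta$.
\end{claim}
\begin{proof}
Suppose that there are counterexamples with $D\to\infty$. As long as one of the balls accounts for measure at least $1/D$ of what remains of $A$, remove that part. We are left with a set $A'$ of measure greater than $\delta$, in which each ball accounts for measure less than $1/D$.

Choose $l\in\{0,\ldots,m\}$ as large as possible so that, along a subsequence, there are sets $T$ of size $l$ with $\pr(y\in A',\,T\subseteq H(y))$ bounded away from zero. Restrict this event to its most likely pattern on $T$. This gives a set $A''$, of measure bounded away from zero, inside a subcube $Q$ that fixes exactly the coordinates of $T$. By the maximality of $l$,
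$$
\max_{a\notin T}\pr(y\in A'',\,a\in H(y))\to0.
$$
For any fixed $r$ we may therefore pick $y_1,\ldots,y_r\in A''$, one at a time, so that the $c(y_s)$ are $\delta$-separated and the sets $H(y_s)\setminus T$ are disjoint.

Let $y$ be uniform in $Q$, and let $I$ be the set of $s$ for which $y$ agrees with $y_s$ on $H(y_s)$. Each $s$ lies in $I$ independently with probability at least $2^{-m}$. Since $|c(y_s)|_\infty\to0$, along a further subsequence $(c(y_s)\cdot y)_{s\leq r}$ converges in law, jointly with $I$, to a centered Gaussian vector independent of $I$. Its coordinates have variance at most $B^2$ and mutual distances at least $\delta$. By the Sudakov and Poincar\'e inequalities, the limiting probability that
$$
|I|\geq\sqrt r\quad\text{and}\quad\max_{s\in I}c(y_s)\cdot y>\tfrac12c_1\delta\sqrt{\log r}
$$
tends to one as $r\to\infty$. By a union bound, with probability at least $1-1/r$ every $s$ has
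$$
(u(y_s)-c(y_s))\cdot y\geq-c_0\delta(\sqrt m+2\sqrt{\log r}).
$$
For large $r$ these events force $u(y_s)\cdot y>B$ for some $s\in I$, and hence $y\notin A$. This contradicts the lower bound on the measure of $A''$, which does not depend on $r$.
\end{proof}

By Lemma \ref{binLem} and Markov's inequality, we can choose $\rho,\Lambda$ and then $m,B$ so that, with probability at least $1-\delta$,
$$
|[W]_\rho-c|\leq c_0\delta,\quad|[W]_{\Lambda/\sqrt N}-c|\leq\delta,\quad|c|\leq B,\quad[W]_\rho\cdot y\leq B-2,
$$
and $H(y)=\{a:|W_a|>\rho\}$ has at most $m$ elements. In each environment, let $A$ be the set where all of this holds and $|F|\leq1$, and let $u=[W]_\rho$. If $y,y'\in A$ agree on $H(y)$, Equation \eqref{convexEqn} gives $u(y)\cdot(y'-y)\leq2$, so $u(y)\cdot y'\leq B$. Since $\omega\to0$, the Claim applies. Replacing each center $c(y)$ by $[W(y)]_{\Lambda/\sqrt N}$ proves the Lemma with $2\delta$ in place of $\delta$.
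\end{proof}

Fix a small $\delta>0$. Round the entries of the vectors of Lemma \ref{netLem} to multiples of $\delta/\sqrt N$, and partition the $N$ coordinates into their common level sets. The number of these classes is bounded. Merge every class with fewer than $\kappa N$ elements into a largest class, where $\kappa>0$ is a constant small enough that this moves each vector by at most $\delta$. After subdividing if necessary, every environment has the same number $d$ of classes, with sizes $N_1,\ldots,N_d=\Omega_\delta(N)$.

Let $P$ be the orthogonal projection onto vectors that are constant on classes. The probability that $|F|\leq1$ and $|c-Pc|>3\delta$ is at most $\delta$. Since $\E|c|^4=O(1)$,
\begin{equation}\label{projEqn}
\E\left[\one_{|F|\leq1}|c-Pc|^2\right]=O(\sqrt\delta).
\end{equation}
Fix also, independently of $\delta$, a Lipschitz function $\zeta:\R\to[0,1]$ that is supported in $[-1,1]$, equals one on $[0,\eta/b]$, and has $\int\zeta\leq\eta/b+1/b^2$.

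Although $c-Pc$ is short, its inner product with $y$ need not be small. Convexity gives us the sign that we need.

\begin{lem}\label{swapLem}
$\E[\zeta(F)(c-Pc)\cdot y]\geq-O(\delta^{1/4})-o(1)$, with an implied constant independent of $\delta$.
\end{lem}
\begin{proof}
Consider triples $(y,a,a')$ in which $a$ and $a'$ lie in the same class $q$, $y_a=1$ and $y_{a'}=-1$. Let $\sum^*$ denote summation over $a,a'$ with weight $2/N_q$, followed by expectation. Let $y'$ be $y$ with these two coordinates exchanged, and set
$$
X=c_a(y)-c_{a'}(y),\qquad X'=c_{a'}(y')-c_a(y'),\qquad\zeta=\zeta(F(y)),\qquad\zeta'=\zeta(F(y')).
$$
The contribution of class $q$ to $(c-Pc)\cdot y$ is $N_q^{-1}\sum_{a<a'}(y_a-y_{a'})(c_a-c_{a'})$. The quantity to be bounded is therefore $\sum^*\zeta X$. Using the involution $(y,a,a')\mapsto(y',a',a)$,
\begin{equation}\label{swapEqn}
\sum\nolimits^*\zeta X=\sum\nolimits^*(\zeta-\zeta')_+X+\frac12\sum\nolimits^*\min(\zeta,\zeta')(X+X').
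\end{equation}
If $F(y)\geq F(y')$, then $F(y)-F(y')\leq2|W_a(y)|+2|W_{a'}(y)|$. By symmetry, $\sum^*(\zeta-\zeta')^2=O(\E|[W]_1|^2)=O(1)$. Also, $\sum^*\one_{|F(y)|\leq1}X^2$ is at most twice the left side of Equation \eqref{projEqn}. By Cauchy--Schwarz, the first term on the right of Equation \eqref{swapEqn} is $O(\delta^{1/4})$.

It remains to show that $\sum^*(X+X')_-=o(1)$. Let $H(y)=\{a:|W_a(y)|>\omega\}$. Put
$$
A=W_a(y)-W_a(y'),\qquad B=W_{a'}(y')-W_{a'}(y),
$$
and define $\hat A,\hat B$ in the same way from $c$, so that $X+X'=\hat A+\hat B$. Applying Equation \eqref{convexEqn} in both directions gives $A+B\geq0$.

Suppose that $\hat A+\hat B<0$. By symmetry we may assume that $\hat B<0$. Truncation is monotone and $1$-Lipschitz, so $B\leq\hat B$, and hence $A\geq-\hat B>\hat A\geq0$. Thus $a\in H(y)\cup H(y')$, and
$$
X+X'\geq\hat B=c_{a'}(y')-c_{a'}(y).
$$
Since $c_{a'}$ is nondecreasing in its own coordinate, $c_{a'}(y')\geq c_{a'}(y^a)$ and $c_{a'}(y)\leq c_{a'}((y')^a)$. So for both $z=y$ and $z=y'$ we have
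$$
X+X'\geq-|c_{a'}(z)|-|c_{a'}(z^a)|.
$$
Choose $z$ with $a\in H(z)$. Each $(z,a,a')$ arises a bounded number of times, with weight $O_\delta(1/N)$. Summing over $a'$ by Cauchy--Schwarz and then applying H\"older's inequality,
$$
\sum\nolimits^*(X+X')_-\leq O_\delta(N^{-1/2})\,\E\sum_{a\in H(y)}\left(|c(y)|+|c(y^a)|\right)\leq O_\delta(N^{-1/2})\,(\E|H|)^{3/4}(N\E|c|^4)^{1/4}.
$$
As $\E|H|\leq\E|c|^2/\omega^2=O(N^{1/5})$, this is $O_\delta(N^{-1/10})$.
\end{proof}

\begin{lem}\label{limitLem}
$\E\left[\zeta(F)\left(|Pc|-Pc\cdot y/(2b)\right)\right]\leq\Gamma(b)\int\zeta+o(1)$.
\end{lem}
\begin{proof}
Define $Y,p,Z\in\R^d$ by
$$
Y_q=N_q^{-1/2}\sum_{a\in q}y_a,\qquad p_q=N_q^{-1/2}\sum_{a\in q}c_a,\qquad Z_q=N_q^{-1/2}\sum_{a\in q}c_ay_a.
$$
Then $|Pc|=|p|$ and $Pc\cdot y=p\cdot Y$. We first note that $Z\one_{|F|\leq1}\to0$ in probability. To see this, apply Lemma \ref{netLem} with an arbitrary $\delta'>0$. Replacing $c$ by a vector $v$ within $\delta'$ of it changes $Z_q$ by at most $\delta'$. For each of the boundedly many $v$ determined by the environment, $N_q^{-1/2}\sum_{a\in q}v_ay_a$ has second moment tending to zero.

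Give each class a uniformly random order. For $g\in\R^d$, let $K_q$ be the quantile of the binomial distribution $\mathrm{Bin}(N_q,1/2)$ at level $\Phi(g_q)$, where $\Phi$ is the Gaussian distribution function. Let $y(g)$ be $+1$ on the first $K_q$ coordinates of class $q$ and $-1$ on the rest. If $g$ is a standard Gaussian, then $y(g)$ is uniform and independent of the environment. By the central limit theorem, $Y-g\to0$ uniformly for bounded $g$.

Let $g'$ be an independent copy of $g$, and let $y=y(g)$ and $y'=y(g')$, using the same orders. We claim that
\begin{equation}\label{subgradEqn}
\one_{|F(y)|\leq1}\left(F(y)+p(y)\cdot(g'-g)-F(y')\right)_+\to0\quad\text{in probability.}
\end{equation}
We may restrict to bounded $g$, $g'$ and $|c(y)|$. Condition on the environment, $g$, $g'$ and $y$. In class $q$, the point $y'$ is obtained by negating a uniformly random set of $|K'_q-K_q|=O(\sqrt N)$ coordinates among the $(1/2+o(1))N_q$ coordinates of one sign.

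Only $O(N^{1/5})$ coordinates have $|W_a(y)|>\omega$. With probability $1-o(1)$ none of them is negated, in which case $W(y)\cdot(y'-y)=c(y)\cdot(y'-y)$. The contribution of class $q$ to $c(y)\cdot(y'-y)$ has conditional variance $O(N^{-1/2})$ and conditional mean
$$
(1+o(1))(Y'_q-Y_q)(p_q\pm Z_q).
$$
Equation \eqref{subgradEqn} now follows from Equation \eqref{convexEqn}.

Let $J(g,s,p)=\zeta(s)(|p|-p\cdot g/(2b))_+$ and fix $T$. For each environment and choice of orders, let $\mu$ be the law of $(g,F(y(g)),p(y(g)))$, restricted to the compact set where $|g|,|p|\leq T$ and $|s|\leq1$. Since $p$ and $Y$ have bounded fourth moments, the left side of the Lemma is at most $\E\int J\,d\mu+o(1)$, plus an error that tends to zero as $T\to\infty$ uniformly along the sequence. By Equation \eqref{subgradEqn}, the quantity
$$
\Delta(\mu)=\iint\min\left(1,(s+p\cdot(g'-g)-s')_+\right)d\mu(g,s,p)\,d\mu(g',s',p')
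$$
has expectation tending to zero. As $\int J\,d\mu$ is bounded, we can fix one environment and choice of orders for each instance so that $\Delta(\mu)\to0$ and $\int J\,d\mu$ is at least its expectation minus $o(1)$.

Let $\mu_\infty$ be any subsequential weak limit of these measures, which we may assume to be nonzero. Its first marginal is at most $\gamma$, and $\Delta(\mu_\infty)=0$. Hence $s'\geq s+p\cdot(g'-g)$ for every pair of points in its support. Define the convex Lipschitz function
$$
\bar F(z)=\max\{s+p\cdot(z-g):(g,s,p)\in\operatorname{supp}\mu_\infty\}.
$$
On the support, $s=\bar F(g)$ and $p$ is a subgradient of $\bar F$ at $g$. Thus $p=\nabla\bar F(g)$ almost everywhere, and
$$
\int J\,d\mu_\infty\leq\int\zeta(\bar F)\left(|\nabla\bar F|-\frac{\nabla\bar F\cdot g}{2b}\right)_+d\gamma(g)\leq\Gamma(b)\int\zeta.
$$
The last step is the coarea formula, applied to the boundaries of the convex sets $\{\bar F\leq s\}$.
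\end{proof}

\begin{proof}[Proof of Proposition \ref{mainProp}]
Write $\tau=\tau(\omega)$. Lemma \ref{binLem}(a) and Equation \eqref{projEqn} give
$$
\E[\zeta(F)|Pc|]\geq\E[\zeta(F)\tau]-O(\delta^{1/4})-o(1).
$$
Lemmas \ref{swapLem} and \ref{binLem}(b) give
$$
\E[\zeta(F)\,Pc\cdot y]\leq b\,\E[\zeta(F)\tau]+2\sqrt C+O(\delta^{1/4})+o(1).
$$
We substitute these into Lemma \ref{limitLem} and let $\delta\to0$. Since $\tau\geq1$, and $\zeta(F)=1$ whenever $0\leq G\leq\eta/t$,
$$
\lim\pr(0\leq G\leq\eta/t)\leq\limsup\E[\zeta(F)\tau]\leq2\Gamma(b)\left(\frac\eta b+\frac1{b^2}\right)+\frac{2\sqrt C}{b}.
$$
Letting $b\to\infty$ and applying Lemma \ref{gaussLem} gives the bound $\eta/e$.
\end{proof}

\section{Proof of the Gaussian Lemma}\label{gaussSec}

We compare the boundary of a convex set with the entropy of the Gaussian conditioned on it, using F\"ollmer's formula (see \cite{lehec}). Traxler's bound for the sensitivity of CNFs (\cite{traxler}) is a Boolean precedent for such a comparison. The only obstruction comes from nearby boundary points whose normals meet at an obtuse angle, and we show that these are rare.

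As in Nazarov's argument (\cite{kos}), we use the fact that the outer normal rays of $K$ are disjoint and spread apart. For $f\geq0$ this gives
\begin{equation}\label{rayEqn}
\int_{K^c}f\,d\gamma\geq\int\int_0^\infty f(x+\lambda\nu)\,e^{-\lambda h-\lambda^2/2}\,d\lambda\,d\sigma(x).
\end{equation}
For $f=1$, the inner integral is at least $1/(1+h)$ if $h\geq0$, and at least $1+|h|$ if $h<0$. Hence for $H\geq0$,
\begin{equation}\label{nearEqn}
\int_{h\leq H}(1+h_-)\,d\sigma\leq H+1.
\end{equation}
Let $\phi=\Phi'$ and $R=\phi/\Phi$, and define
$$
\mathcal N(K)=\iint(\nu(x)\cdot\nu(x'))_-\,d\sigma(x)\,d\sigma(x').
$$

\begin{lem}\label{steinLem}
$\left|\int\nu\,d\sigma\right|^2\geq\gamma(K)\int R(h)\,d\sigma-\mathcal N(K)$.
\end{lem}
\begin{proof}
Fix a boundary point with data $\nu_0,h_0$, and let $\psi(z)=1-R(h_0)/R(z)$. Then $\psi'-z\psi=-z-R(h_0)$. Since $R$ is decreasing and $\nu_0\cdot x\leq h_0$ on $K$, we have $\psi(\nu_0\cdot x)\in[0,1]$ on $K$. Two applications of the divergence theorem give
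$$
\nu_0\cdot\int\nu\,d\sigma-R(h_0)\gamma(K)=\int_K(-\nu_0\cdot x-R(h_0))\,d\gamma=\int\psi(\nu_0\cdot x)\,\nu_0\cdot\nu\,d\sigma\geq-\int(\nu_0\cdot\nu)_-\,d\sigma.
$$
Now integrate over the fixed boundary point.
\end{proof}

The next proof uses the interpolation behind Hu's covariance inequality for convex functions (\cite{hu}).

\begin{lem}\label{angleLem}
Let $D$ be the distance to $K$, and let $X,X'$ be standard Gaussian vectors with correlation $1-\epsilon$. Then, uniformly in $d$ and $K$,
$$
\E\left[(\nabla D(X)\cdot\nabla D(X'))_-\,\one_{D(X')\leq\sqrt\epsilon}\right]\to0\quad\text{as }\epsilon\to0.
$$
\end{lem}
\begin{proof}
We first show that, for any nonnegative correlation and any $\delta>0$,
\begin{equation}\label{angleEqn}
\E(\nabla D(X)\cdot\nabla D(X'))_-\leq\delta/2+\E\min(D(X')/\delta,1).
\end{equation}
Let $U=D(X'-\delta\nabla D(X))-D(X')$. Replace $D$ for the moment by a mollification, which is smooth, convex and $1$-Lipschitz. The derivative of $\E U$ with respect to the correlation is
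$$
-\delta\,\E\operatorname{tr}\left(\nabla^2D(X'-\delta\nabla D(X))\,\nabla^2D(X)\right)\leq0.
$$
The function $v\mapsto\E D(X'+v)$ has Hessian at most the identity, by integration by parts. At correlation zero we therefore have $\E U\leq-\delta|\E\nabla D|^2+\delta^2/2$. So $\E U\leq\delta^2/2$ at every nonnegative correlation, and this persists when the mollification is removed. Convexity gives $U_+\geq\delta(\nabla D(X)\cdot\nabla D(X'))_-$, while $U_-\leq\min(D(X'),\delta)$. This proves Equation \eqref{angleEqn}.

Now fix an integer $\Lambda\geq2$ and suppose that $\sqrt\epsilon\leq\Lambda^{-3\Lambda}$. For $\lambda=\Lambda^{-3},\Lambda^{-6},\ldots,\Lambda^{-3\Lambda}$, the intervals $(\lambda/\Lambda^2,\Lambda\lambda]$ are disjoint. Choose $\lambda$ so that $D(X')$ lies in its interval with probability at most $1/\Lambda$.

Write $(X,X')=(z+\lambda Y,z+\lambda Y')$, where $Y,Y'$ are standard Gaussians of correlation $1-\epsilon/\lambda^2$ and $z$ is independent of them. Apply Equation \eqref{angleEqn} to $(K-z)/\lambda$ with $\delta=1/\Lambda$. Given $z$, the expectation in the Lemma is at most
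$$
\min\left(\pr(D\leq\lambda\mid z),\ \frac2\Lambda+\pr(\lambda/\Lambda^2<D\leq\Lambda\lambda\mid z)+\pr(D>\Lambda\lambda\mid z)\right),
$$
where $D=D(X')$. By the Poincar\'e inequality, $\pr(D\leq\lambda\mid z)\pr(D>\Lambda\lambda\mid z)\leq(\Lambda-1)^{-2}$, so one of these two factors is at most $1/(\Lambda-1)$. Averaging over $z$ gives the bound $3/\Lambda+1/(\Lambda-1)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{gaussLem}]
Fix $\eta\in(0,1)$, and let $\sigma^0$ be the restriction of $\sigma$ to $\{\eta b\leq h\leq2b\}$. By Equation \eqref{nearEqn}, the points with $h<\eta b$ contribute at most $\eta b+1$. For $h>0$ we have $1-h/(2b)\leq b/(2h)$. It therefore suffices to show, along any sequence of sets with $b\to\infty$, that
$$
\limsup\int h^{-1}d\sigma^0\leq1/e.
$$
The image of $\sigma^0/b$ under $h/b$ is a measure on $[\eta,2]$ of mass at most $3$. We may assume that it converges weakly to some $m$, and we must show that $\int\lambda^{-1}dm(\lambda)\leq1/e$.

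Fix $s\in(0,1)$. Let $\Sigma$ be the closure of the set of pairs $(\nu(x),h(x))$ with $\eta b\leq h(x)\leq2b$, and let
$$
K'=\{x:\nu\cdot x\leq h+s/b\text{ for all }(\nu,h)\in\Sigma\}.
$$
This set contains the $s/b$-neighborhood of $K$. Since $\Sigma$ is compact, $h\leq3b$ almost everywhere on $\partial K'$. By Equation \eqref{nearEqn}, the boundary measure of $K'$ has mass at most $4b$.

For $0<\beta<b$, let $\epsilon=\beta^2/b^2$ and $z\sim N(0,(1-\epsilon)I)$. Let $K_z=(K-z)/\sqrt\epsilon$ and $K'_z=(K'-z)/\sqrt\epsilon$. Let $\sigma'_z$ be the boundary measure of $K'_z$, let $u=\gamma(K'_z)$, and let $\sigma_z^0$ be the part of the boundary measure of $K_z$ corresponding to $\sigma^0$. If $z$ is a Brownian motion at time $1-\epsilon$, then $u$ is a martingale that starts at $\gamma(K')$ and ends in $\{0,1\}$. Its gradient in $z$ is $-\epsilon^{-1/2}\int\nu\,d\sigma'_z$. It\^o's formula for $u\log u$ gives
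\begin{equation}\label{entropyEqn}
\int_0^b\E\left[\frac1u\Big|\int\nu\,d\sigma'_z\Big|^2\right]\frac{d\beta}\beta=\gamma(K')\log\frac1{\gamma(K')}\leq\frac1e.
\end{equation}
Given the endpoint $x$ of the Brownian motion, $z$ has law $N((1-\epsilon)x,\epsilon(1-\epsilon)I)$. Hence, with $Z$ a standard normal variable and $f\geq0$,
\begin{equation}\label{localEqn}
\E\int f(h)\,d\sigma_z^0=\sqrt\epsilon\int\E f\left(\sqrt\epsilon\,h+\sqrt{1-\epsilon}\,Z\right)d\sigma^0.
\end{equation}
The same identity holds for $K'$.

Fix $\beta$. We first check that $\E\mathcal N(K'_z)\to0$. We have $\sigma'_z(h\leq0)\leq1$. For integers $l\geq0$, the mass $\sigma'_z(l<h\leq l+1)$ is at most $l+2$ by Equation \eqref{nearEqn}, and its mean is at most $4\beta\pr(|Z|\geq l-3\beta)$ by Equation \eqref{localEqn}. So the total mass of $\sigma'_z$ is bounded in $L^2$, and $\sigma'_z(h>T)\to0$ in $L^2$ as $T\to\infty$, uniformly in $b$. It is thus enough to consider pairs of points with $h\leq T$. Apply Equation \eqref{rayEqn} to both points, keeping only $\lambda\leq1$. The expected contribution of these pairs is then at most $e^{2T+1}$ times the expectation in Lemma \ref{angleLem} for $K'$, which tends to zero.

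Let $\alpha=s/\beta$, fix $T$, and put
$$
Q=\int_{|h|\leq T}R(h+\alpha)\,e^{-\alpha h-\alpha^2/2}\,d\sigma_z^0.
$$
The map $x\mapsto x+\alpha\nu(x)$ takes this part of $\partial K_z$ into $\partial K'_z$, preserves normals, and does not decrease distances. Hence $\int R(h)\,d\sigma'_z\geq Q$. The normal segments of length $\alpha$ lie in $K'_z$, so Equation \eqref{rayEqn} gives $Q\leq Bu$ for a constant $B=B(\alpha,T)$. By Lemma \ref{steinLem}, for any $\kappa>0$,
$$
\frac1u\Big|\int\nu\,d\sigma'_z\Big|^2\geq\frac{uQ-\mathcal N(K'_z)}{u+\kappa}\geq Q-B\kappa-\frac{\mathcal N(K'_z)}\kappa.
$$
Take expectations, and let $b\to\infty$, then $\kappa\to0$, and then $T\to\infty$. By Equation \eqref{localEqn},
$$
\liminf\E\left[\frac1u\Big|\int\nu\,d\sigma'_z\Big|^2\right]\geq\beta\int\E\left[R(Z+\beta\lambda+\alpha)\,e^{-\alpha(Z+\beta\lambda)-\alpha^2/2}\right]dm(\lambda).
$$
We insert this into Equation \eqref{entropyEqn} and then let $s\to0$, using Fatou's Lemma each time. The result is
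$$
\frac1e\geq\int\int_0^\infty\E R(Z+\beta\lambda)\,d\beta\,dm(\lambda)=\int\frac{dm(\lambda)}\lambda\int_\R R\,\Phi=\int\frac{dm(\lambda)}\lambda,
$$
as required.
\end{proof}

\section{Noise Sensitivity Application}

Noise sensitivity is usually deduced from average sensitivity by random binning (\cite{peres,drst,kane}). Applying this to Theorem \ref{mainThm} would lose a factor of $\sqrt{\pi/2}$, so we apply it to Lemma \ref{layerLem} instead.

\begin{proof}[Proof of Corollary \ref{nsCor}]
For the upper bound, since $\ns_\epsilon$ is nondecreasing for $\epsilon\leq1/2$, we may assume that $1/\epsilon$ is an integer. Choose $M$ with $t^2=o(M)$ and $M=o(t/\sqrt\epsilon)$. After adding irrelevant variables, we can impose Equation \eqref{normEqn}. Let $G$, $v$ and $s=\eta/t$ be as in the proof of Theorem \ref{mainThm}.

Distribute all of the coordinates at random among $1/\epsilon$ bins, and multiply the bins of a uniform point by independent signs. As a function of these signs, $G$ is again a maximum of at most $k$ affine functions. Negating one random sign produces the pair $(x,x')$ in the definition of $\ns_\epsilon$. Averaging Lemma \ref{layerLem} over this construction gives
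$$
\ns_\epsilon(\one_{G\leq0})\leq2\sqrt\epsilon\left(t\pr(0<G<s)+1/t\right)+2\E\left(\psi(G(x))-\psi(G(x'))\right)_+.
$$
Let $U=\epsilon^{-1/2}\sum_{i:\,x'_i\neq x_i}v_i(x)x_i$. By Equation \eqref{maxEqn}, $\E U^2=O(1)$ and $\E[U\mid x]\to0$ in $L^1$. A heavy coordinate of $w(x)$ is negated with probability at most $\epsilon M=o(t\sqrt\epsilon)$. Otherwise, $G(x)-G(x')\leq2\sqrt\epsilon\,U$. Let $s'=(t\sqrt\epsilon)^{1/4}/t$, which is $o(1/t)$. Chebyshev's inequality gives $\pr(2\sqrt\epsilon\,U>s')=o(t\sqrt\epsilon)$. So with $L=\{0<G<s+s'\}$,
$$
\E\left(\psi(G(x))-\psi(G(x'))\right)_+\leq\frac{2\sqrt\epsilon}s\,\E[\one_LU_+]+o(t\sqrt\epsilon).
$$

To estimate this, let $\chi_x$ be the characteristic function of $U$ given $x$, and let $a_l=v_lx_l/\sqrt\epsilon$. Since $\epsilon\sum_la_l^2\leq1$,
$$
\chi_x(\lambda)=\prod_l\left(1+\epsilon(e^{i\lambda a_l}-1)\right)=\exp\Big(\epsilon\sum_l(e^{i\lambda a_l}-1)\Big)+O(\epsilon\lambda^2).
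$$
The exponential has modulus at least $e^{-\lambda^2/2}$. Its argument is $\epsilon\sum_lx_l\sin(\lambda v_l/\sqrt\epsilon)$, which has $L^1$ norm $O(|\lambda|t\sqrt\epsilon)$ by Equation \eqref{maxEqn}. Thus $\E(e^{-\lambda^2/2}-\operatorname{Re}\chi_x(\lambda))_+$ tends to zero for each $\lambda$. It is also $O(\min(1,\lambda^2))$, because $\E U^2=O(1)$. From the identity
$$
\E[|U|\mid x]=\frac2\pi\int_0^\infty\frac{1-\operatorname{Re}\chi_x(\lambda)}{\lambda^2}\,d\lambda
$$
and dominated convergence, we get $\E(\E[|U|\mid x]-\sqrt{2/\pi})_+\to0$. Hence $\E[\one_LU_+]\leq\pr(L)/\sqrt{2\pi}+o(1)$, and
$$
\ns_\epsilon(\one_{G\leq0})\leq2t\sqrt\epsilon\left(\left(1+\sqrt{2/\pi}/\eta\right)\pr(L)+o(1)\right).
$$
Splitting the halfspaces into two families exactly as after Equation \eqref{reductionEqn}, we obtain
$$
\ns_\epsilon(f)\leq\left(\frac2e\sqrt{\frac2\pi}+o(1)\right)t\sqrt\epsilon,
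$$
which is the stated bound.

For the lower bound, choose $\theta$ with $1-\Phi(\theta)=1/k$. Then $\theta=(1+o(1))t$ and $\phi(\theta)=(1+o(1))t/k$. Take $k$ disjoint blocks of $r$ variables, and require each block sum to be at most $\theta\sqrt r$. As $r\to\infty$, the noise sensitivity tends to
$$
2\left((1-1/k)^k-(1-1/k-q)^k\right),
$$
where $q=\pr(Z\leq\theta<Z')$ for standard normals of correlation $1-2\epsilon$. Differentiating in the correlation and using $\epsilon\theta^2\to0$,
$$
q=\frac1{2\pi}\int_0^{\arccos(1-2\epsilon)}e^{-\theta^2/(1+\cos\alpha)}\,d\alpha=(1+o(1))\sqrt{\frac{2\epsilon}\pi}\,\frac tk.
$$
Since $kq\to0$, the limit is $(2/e+o(1))kq$, which matches the upper bound.
\end{proof}

\end{document}
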